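# The Best Teacher Is a Moving Target: The Label Complexity of Tracking in Multi-Teacher Prediction-Powered Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered learning uses teacher predictions to reduce the variance of unbiased stochastic gradients. Existing guarantees compete with the best fixed teacher weights, although the best weights change as the student moves. We determine how many labels are needed to reach an $\epsilon$-stationary point when good weights exist at every point but depend on that point. For smooth objectives, the cost of learning the weights rises from $\epsilon^{-2}$ to $\epsilon^{-3}$. This holds for every first-order algorithm, even with four teachers of which some mixture is perfect at each point. If sample gradients are Lipschitz in $q$-th moment, a confidence score derived from smoothness lowers the cost to $\epsilon^{-2-1/q}$, which is also optimal. With individually smooth losses, tracking the best of $K$ teachers costs a factor $\sqrt{\log K}$, while tracking their best mixture costs $\sqrt K$. The bounds match up to powers of $\log(1/\epsilon)$.

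## 1 Introduction

Confidence-aware multi-teacher prediction-powered learning (CM-PP; Anonymous, 2027) adds a weighted sum of $K$ mean-zero teacher corrections to the labeled gradient. Its weights are learned online. Competing with the best *fixed* weights costs only $O(\epsilon^{-2}\sqrt{\log K})$ additional rounds.

However, a fixed teacher is not equally useful throughout training. For squared or cross-entropy loss, its gradient error is its label error multiplied by the student's Jacobian. The student therefore determines which of the teacher's mistakes matter. Anonymous (2027) suggest that online updates can follow such shifts cheaply, since there are few weights to learn. We ask: *if a good mixture of teachers exists wherever the student stands, how many labels does it take to keep finding it?*

The answer depends on the smoothness of individual losses, which plays no role in the fixed-weight guarantee. When the locally optimal variance is negligible and $K\ge4$ is constant, the label complexities are as follows.

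| Best weights | Smoothness | Labels |
|---|---|---|
| Fixed | Objective only | $O(\epsilon^{-2})$ (known) |
| Moving | Objective only | $\tilde\Theta(\epsilon^{-3})$ |
| Moving | Mean-squared | $\tilde\Theta(\epsilon^{-5/2})$ |
| Moving | Every sample | $\tilde\Theta(\epsilon^{-2})$ |

**Our contributions.**

- **Few weights can be hard to track.** We construct four teachers whose mixtures reproduce all true sample gradients at every point. Yet no algorithm improves on supervised SGD by more than logarithmic factors.
- **Confidence from smoothness.** We discount a teacher on inputs where it predicts a larger gradient change than smoothness makes plausible. This score needs no labels and introduces no bias.
- **Minimax rates.** We match the upper and lower bounds in accuracy, local variance and number of teachers. They separate selecting a teacher from mixing teachers.

## 2 Related work

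**Prediction-powered inference and learning.** The correction comes from Angelopoulos et al. (2023). Shoham et al. (2025) tune one weight online, and Anonymous (2027) add confidence scores and multiple teachers. Sfyraki & Wang (2026) allow unconstrained, coordinate-wise weights, and Frankel et al. (2026) allow bias. All four online guarantees use a fixed comparator. Frankel et al. mention a per-round comparator for one teacher and leave it unanalyzed. We give such a guarantee for $K$ teachers and determine its unavoidable cost.

**Variance reduction.** Our aggregation lemma applies the standard small-loss argument (Srebro et al., 2010), as do Shoham et al. and Anonymous. Estimating gradient differences follows Fang et al. (2018), and nesting several scales follows Zhou et al. (2018). Malinovsky et al. (2024) clip gradient differences to limit the effect of malicious workers. We clip only the control variate, which preserves unbiasedness.

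**Lower bounds.** Our outer construction builds on the chains of Carmon et al. (2020) and Arjevani et al. (2023). Peng et al. (2026) combine hidden sign vectors, a radial map and smooth gates to handle individual smoothness in finite sums. Our radial link uses the same ingredients. We claim no novelty for the familiar variance terms in our bounds. The new terms are the tracking costs, which persist as the local variance vanishes. Proving them requires keeping a chain hard while a few cheap gradient fields always contain its gradient in their convex hull.

## 3 Problem Setup

We minimize $\mathcal L(w)=\mathbb E\,\ell(w;x,y)$ over $\mathbb R^d$. Each round supplies one fresh labeled example $(x,y)$ and $N$ independent unlabeled inputs $\tilde x^i$ with the same marginal. Thus the number of rounds $T$ counts labels.

### 3.1 Teachers and local variance

Teacher $f_j$ has a confidence function $c_j$ with values in $[0,1]$. For $\lambda=(\lambda_0,\dots,\lambda_K)$ in the simplex $\Delta_{K+1}$, the CM-PP gradient is

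$$g^\lambda(w)=\nabla\ell(w;x,y)-b^\lambda(w;x)+\frac1N\sum_{i=1}^N b^\lambda(w;\tilde x^i),$$

where $b^\lambda(w;x)=\sum_{j=1}^K\lambda_jc_j(x)\nabla\ell(w;x,f_j(x))$. Let $V(w,\lambda)=\mathbb E\|g^\lambda(w)-\nabla\mathcal L(w)\|^2$.

**Definition 3.1 (Local variance).** For $\mathcal M\subseteq\Delta_{K+1}$, let

$$V_{\mathcal M}=\sup_w\min_{\lambda\in\mathcal M}V(w,\lambda).$$

We write $V_{\rm mix}$ when $\mathcal M$ is the whole simplex and $V_{\rm sel}$ when it is the set of vertices.

The fixed-weight theory instead concerns $V_{\rm fix}=\min_\lambda\sup_wV(w,\lambda)\ge V_{\rm mix}$.

### 3.2 Assumptions

**Assumption 3.2 (Bounded gap and gradients).** We have $\mathcal L(0)-\inf\mathcal L\le M$ and $\|\nabla\ell(w;x,y)\|\le G$ for all $w,x,y$.

This holds throughout, together with one of the next two conditions.

**Assumption 3.3 (Smooth objective).** $\nabla\mathcal L$ is $\beta$-Lipschitz.

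**Assumption 3.4 (Smooth samples).** For some $q\in[2,\infty]$ and all $w,w'$,

$$\big(\mathbb E\|\nabla\ell(w;x,y)-\nabla\ell(w';x,y)\|^q\big)^{1/q}\le L\|w-w'\|.$$

For $q=\infty$ the left side is an essential supremum. Only true labels enter this condition.

**Algorithms.** Before each round, a randomized algorithm chooses any two points. At both, it receives the loss value and gradient for the labeled example, and for every teacher's prediction on all $N+1$ inputs. It also sees the inputs, predictions and confidences. It knows the problem constants, and accesses the loss and the true labels only through these answers. Its output must satisfy $\mathbb E\|\nabla\mathcal L(\hat w)\|\le\epsilon$.

We write $B_0=G\sqrt{\log(K+1)}/\epsilon$. Tildes hide powers of $\log(G/\epsilon)$, and $c,C$ denote universal constants.

**The fixed-weight benchmark.** Under Assumption 3.3,

$$T=O\Big(\frac{M\beta V_{\rm fix}}{\epsilon^4}+\frac{M\beta+G\sqrt{M\beta\log(K+1)}}{\epsilon^2}\Big)\tag{1}$$

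rounds suffice. This is the rate in Theorem 7.2 of Anonymous (2027), which assumes $|\mathcal L|\le M$. Appendix A.1 checks that a bounded gap is enough.

## 4 Retuning the Weights at Every Iterate

We first estimate a single mean. Let $(Z_0,\dots,Z_k)$ be square-integrable random vectors with common mean $\mu$ and $\|Z_j-Z_0\|\le R$. Write $Z^\lambda=\sum_j\lambda_jZ_j$.

**Definition 4.1 (Paired aggregation).** Start from uniform weights $\lambda^1$. For $i=1,\dots,B$, draw two independent copies $Z,Z'$ of the tuple and record $\frac12(Z+Z')^{\lambda^i}$. Then, with $X=Z-Z'$, update

$$\lambda^{i+1}_j\propto\lambda^i_j\exp\big(-\langle X_j-X_0,X^{\lambda^i}\rangle/(8R^2)\big).$$

Return the average $\hat\mu$ of the recorded vectors.

**Lemma 4.2.** *The estimate $\hat\mu$ is unbiased, and*

$$\mathbb E\|\hat\mu-\mu\|^2\le\frac{\min_\lambda\operatorname{Var}(Z^\lambda)}{B}+\frac{8R^2\log(k+1)}{B^2}.$$

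Applying this to the $K+1$ vertex gradients, with $R=2G$, gives the *retuned gradient* $\hat g_B(w)$.

**Theorem 4.3.** *Under Assumption 3.3, let $w_0=0$ and $w_{t+1}=w_t-\hat g_B(w_t)/\beta$. After $S$ steps, which use $2BS$ labels,*

$$\frac1S\sum_{t<S}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le\frac{2M\beta}S+\frac1{BS}\sum_{t<S}\mathbb E\min_\lambda V(w_t,\lambda)+\frac{32G^2\log(K+1)}{B^2}.$$

*If $V_{\rm mix}\le V$ and $\epsilon^2\le\min\{G^2,M\beta\}$, a uniformly chosen iterate reaches accuracy $\epsilon$ with*

$$T=O\Big(\frac{M\beta V}{\epsilon^4}+\frac{M\beta G\sqrt{\log(K+1)}}{\epsilon^3}\Big).\tag{2}$$

Compared with (1), the variance is now the local one, but the adaptation cost has an extra factor $1/\epsilon$. Restarting the weights at every step may look wasteful. Section 6 shows that it is optimal.

## 5 Confidence from Smoothness

Under Assumption 3.4, the true increment $A=\nabla\ell(w;x,y)-\nabla\ell(w';x,y)$ is small when $w$ is close to $w'$. Weights $\lambda$ at $w$ and $\lambda'$ at $w'$ predict the increment

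$$U(x)=b^\lambda(w;x)-b^{\lambda'}(w';x),$$

which can still be of order $G$. Its size tells us when to distrust it.

**Definition 5.1 (Confidence-gated increment).** Let $\mathcal M$ be finite, $\kappa=\log(|\mathcal M|+1)$, $\rho\ge L\|w-w'\|$ and $\tau=2\rho(B/\kappa)^{1/q}$. Use one round to draw an anchor input $x^\circ$. For each $(\lambda,\lambda')\in\mathcal M^2$, set

$$c(x)=\min\Big\{1,\frac{\tau}{\|U(x)-U(x^\circ)\|}\Big\},\qquad \bar U(x)=c(x)\big(U(x)-U(x^\circ)\big),$$

$$Z_{\lambda\lambda'}=A-\bar U(x)+\frac1N\sum_i\bar U(\tilde x^i).$$

Let $\hat d_{\rho,B}(w,w')$ be the paired aggregate of these candidates and $Z_0=A$, with $R=2\tau$.

The anchor removes constant teacher offsets. Such offsets do not affect the variance, but would otherwise lower the confidence.

**Lemma 5.2.** *Under Assumption 3.4, $\hat d_{\rho,B}(w,w')$ is unbiased for $\nabla\mathcal L(w)-\nabla\mathcal L(w')$. If $V_{\mathcal M}\le V$, its variance is at most*

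$$\frac{\min\{\rho^2,16V\}}B+\frac{264\,\rho^2\kappa\,(B/\kappa)^{2/q}}{B^2}.$$

The cost of finding good teachers now scales with the distance moved rather than with $G$. Algorithm 1 exploits this at every dyadic scale.

**Algorithm 1 (Multiscale confidence-gated tracking).** Set $w_0=0$ and

$$S=\Big\lceil\frac{ML}{\epsilon^2}\Big\rceil,\quad B_\star=\Big\lceil\frac V{\epsilon^2}+B_0\Big\rceil,\quad b=\Big\lceil\frac{\sqrt V}\epsilon+\sqrt{\kappa\log_2(2B_\star)}\Big(\frac{B_\star}\kappa\Big)^{1/q}\Big\rceil.$$

Let $J\ge0$ be the least integer with $2^Jb\ge B_\star$. For $t=0,\dots,S-1$:

1. If $2^J$ divides $t$, set $v_t=\hat g_{B_\star}(w_t)$.
2. Otherwise, let $2^i$ be the largest power of two dividing $t$, and set $v_t=v_{t-2^i}+\hat d_{2^i\epsilon,\,2^ib}(w_t,w_{t-2^i})$.
3. Set $w_{t+1}=w_t-(\epsilon/L)\,v_t/\|v_t\|$, with no move if $v_t=0$.

Return a uniformly chosen point $\hat w$ from $w_0,\dots,w_{S-1}$.

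**Theorem 5.3.** *Suppose Assumption 3.4 holds, $V_{\mathcal M}\le V$ and $\epsilon^2\le\min\{G^2,ML\}$. Algorithm 1 achieves $\mathbb E\|\nabla\mathcal L(\hat w)\|\le38\epsilon$ with*

$$T=O\Big(B_\star+\frac{ML}{\epsilon^2}\Big[\frac{\sqrt V}\epsilon+\sqrt\kappa\Big(1+\frac{B_0}\kappa\Big)^{1/q}\Big]\log^{3/2}(2B_\star)\Big).$$

**Choice of $\mathcal M$.** For selection, $\kappa=\log(K+2)$. For mixtures, take an $\ell_1$-net of the simplex with radius $\epsilon/G$ and at most $(3G/\epsilon)^{K+1}$ points. Since $\|g^\lambda-g^{\lambda'}\|\le2G\|\lambda-\lambda'\|_1$, this gives $V_{\mathcal M}\le2V_{\rm mix}+8\epsilon^2$ and $\kappa=\tilde O(K)$. The running time is then exponential in $K$.

## 6 Minimax Rates

Let $\mathsf T^{\rm mix}_\beta$ be the least number of rounds with which some algorithm reaches accuracy $\epsilon$ on all instances, in all dimensions, that satisfy Assumptions 3.2 and 3.3 and $V_{\rm mix}\le V$. Define $\mathsf T^{\rm mix}_q$ using Assumption 3.4 in place of 3.3. The superscript "sel" replaces the variance condition by $V_{\rm sel}\le V$.

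**Theorem 6.1 (Label complexity of tracking).** *Fix $M,\beta,L,G$ with $G^2\ge M\max\{\beta,L\}$, and let $\epsilon$ be sufficiently small in terms of these. Suppose $G^2/N\le V\le G^2$, $K\ge4$ and $\log K\le c(G/\epsilon)^2$.*

*(a) For smooth objectives,*

$$\mathsf T^{\rm mix}_\beta=\tilde\Theta\Big(\frac{M\beta V}{\epsilon^4}+\frac{M\beta G\sqrt{\log K}}{\epsilon^3}\Big).$$

*If $K\ge(G/\epsilon)^C$, this holds up to universal constants, and also for $\mathsf T_\beta^{\rm sel}$.*

*(b) If $K\le cG/\epsilon$, then*

$$\mathsf T^{\rm mix}_q=\tilde\Theta\Big(\frac{ML\sqrt V}{\epsilon^3}+\frac{ML\sqrt K}{\epsilon^2}\Big(\frac G{\epsilon K}\Big)^{1/q}\Big).$$

*(c) If $K\ge(G/\epsilon)^C$, then*

$$\mathsf T^{\rm sel}_q=\tilde\Theta\Big(\frac{ML\sqrt V}{\epsilon^3}+\frac{ML\sqrt{\log K}}{\epsilon^2}\Big(\frac G{\epsilon\sqrt{\log K}}\Big)^{1/q}\Big).$$

**Effect of teacher accuracy.** In (a), tracking is of lower order when $V\gg G\epsilon\sqrt{\log K}$. Below this threshold, better teachers and more unlabeled data no longer improve the worst case.

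**Perfect mixtures can be useless.** In our four-teacher instance, every $w$ has weights with $b^\lambda(w;x)=\nabla\ell(w;x,y)$ almost surely. These weights divide the variance by $N$. Nevertheless, $\tilde\Omega(M\beta G/\epsilon^3)$ labels are necessary for every $N$. The labeled gradient has variance $\tilde O(G\epsilon)$ on this instance, so supervised SGD already attains that bound.

**Selecting versus mixing.** In (1), competing with all mixtures costs only a factor $\sqrt{\log K}$. With moving weights and $q=\infty$, selection retains this factor, while mixing requires $\sqrt K$. The latter lower bound uses pseudo-labels about $\sqrt K$ times larger than the true labels, as Assumptions 3.2 and 3.4 permit.

## 7 Conclusions and Future Work

Learning good teacher weights and tracking them have different label complexities. The gap is a full power of $1/\epsilon$ for smooth objectives. For individually smooth losses, confidence gating closes this gap in $\epsilon$ up to logarithms.

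Our lower bounds concern synthetic losses under first-order access. They do not cover methods that store labels and revisit them without limit. We leave open whether the exponent 3 holds for mixtures of at most three teachers, or for selection among a constant number of teachers.

## A Analysis of the algorithms

### A.1 Proof of Lemma 4.2 and Theorem 4.3

Exponentiated gradient with step $\gamma$, uniform initialization and loss vectors $\nu_i$ has regret at most $\log(k+1)/\gamma+\frac\gamma2\sum_i\|\nu_i\|_\infty^2$ (Orabona, 2019).

For pair $i$, let $h_i(\lambda)=\frac12\|X^\lambda\|^2$. This function is convex and has expectation $\operatorname{Var}(Z^\lambda)$. The vector $\nu_{i,j}=\langle X_j-X_0,X^{\lambda^i}\rangle$ differs from $\nabla h_i(\lambda^i)$ by a multiple of the all-ones vector. It satisfies $\|\nu_i\|_\infty^2\le8R^2h_i(\lambda^i)$. Taking $\gamma=1/(8R^2)$ and rearranging gives

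$$\sum_ih_i(\lambda^i)\le2\sum_ih_i(\lambda)+16R^2\log(k+1).\tag{3}$$

Given the past, the $i$-th recorded vector has mean $\mu$ and variance $\frac12\mathbb E[h_i(\lambda^i)\mid\text{past}]$. The errors are therefore orthogonal, and

$$\mathbb E\|\hat\mu-\mu\|^2=\frac1{2B^2}\sum_i\mathbb Eh_i(\lambda^i).$$

Together with (3), this proves the lemma.

For the theorem, smoothness gives

$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\|\nabla\mathcal L(w_t)\|^2}{2\beta}+\frac{\|\hat g_B(w_t)-\nabla\mathcal L(w_t)\|^2}{2\beta}.$$

Sum over $t$ and apply the lemma conditionally on $w_t$. The choices $S=\lceil6M\beta/\epsilon^2\rceil$ and $B=\lceil3V/\epsilon^2+10B_0\rceil$ give (2). ∎

**Verification of (1).** Take a gradient step of size $\eta\le1/\beta$ with each recorded vector, and never restart the weights. Inequality (3) holds pathwise, so the total expected variance over $S$ steps is at most $SV_{\rm fix}+32G^2\log(K+1)$. Smoothness then gives

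$$\sum_{t<S}\mathbb E\|\nabla\mathcal L(w_t)\|^2\le\frac{2M}\eta+\eta\beta\big(SV_{\rm fix}+32G^2\log(K+1)\big).$$

Optimizing $\eta$ gives (1).

### A.2 Proof of Lemma 5.2

Given the anchor example, every candidate has mean $\mathbb EA$. This proves unbiasedness.

Choose $\lambda,\lambda'\in\mathcal M$ optimal at $w,w'$ respectively, and put $\zeta=U-A$. Then

$$\operatorname{Var}\zeta+\frac{\operatorname{Var}U}N=\operatorname{Var}\big(g^\lambda(w)-g^{\lambda'}(w')\big)\le4V.$$

Mark values at the anchor example by $\circ$. The vector $\bar U$ is the projection of $(A-A^\circ)+(\zeta-\zeta^\circ)$ onto the ball of radius $\tau$. Projection is 1-Lipschitz, so $\operatorname{Var}(\bar U\mid\circ)\le\operatorname{Var}U$ and

$$\|\bar U-(A-A^\circ)\|\le\|\zeta-\zeta^\circ\|+(\|A-A^\circ\|-\tau)_+.$$

For $q<\infty$, the last term has second moment at most $(2\rho)^q\tau^{2-q}=\tau^2\kappa/B$. For $q=\infty$, it vanishes. Hence

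$$\mathbb E\operatorname{Var}(Z_{\lambda\lambda'}\mid\circ)\le4\operatorname{Var}\zeta+\frac{2\tau^2\kappa}B+\frac{\operatorname{Var}U}N\le16V+\frac{2\tau^2\kappa}B.$$

Also $\operatorname{Var}Z_0\le\rho^2$ and $\log(|\mathcal M|^2+1)\le2\kappa$. Applying Lemma 4.2 given the anchor bounds the variance by

$$\frac{\min\{\rho^2,16V\}}B+\frac{66\tau^2\kappa}{B^2}.$$

Substituting $\tau$ completes the proof. ∎

### A.3 Proof of Theorem 5.3

Steps have length at most $\epsilon/L$, so $\rho=2^i\epsilon$ is admissible at level $i$. The error $e_t=v_t-\nabla\mathcal L(w_t)$ is the sum of one retuned-gradient error and at most one increment error per level $i<J$. The indices of these terms are deterministic, and each term is centered given its past. They are therefore orthogonal.

The retuned gradient contributes at most $33\epsilon^2$. For $i<J$ we have $2^ib\le B_\star$, and $J\le\log_2(2B_\star)$. Lemma 5.2 gives

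$$\mathbb E\|e_t\|^2\le33\epsilon^2+\frac1b\sum_{i\ge0}\min\{2^i\epsilon^2,16V2^{-i}\}+\frac{264J\epsilon^2\kappa(B_\star/\kappa)^{2/q}}{b^2}\le313\epsilon^2.$$

Here the sum is at most $16\epsilon\sqrt V$, by splitting it into two geometric series.

The objective is $L$-smooth by Jensen's inequality, so

$$\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac\epsilon L\Big(\|\nabla\mathcal L(w_t)\|-2\|e_t\|-\frac\epsilon2\Big).$$

Summing gives $\mathbb E\|\nabla\mathcal L(\hat w)\|\le(1+2\sqrt{313}+\frac12)\epsilon\le38\epsilon$.

Level $i$ occurs at most $S/2^i$ times and costs $2^{i+1}b+1$ rounds each time. The retuned gradients cost at most $2B_\star(1+S/2^J)\le2B_\star+2Sb$. Thus $T=O(B_\star+Sb(J+1))$. The stated form follows from $\sqrt\kappa\,(V/(\epsilon^2\kappa))^{1/q}\le\sqrt\kappa+\sqrt V/\epsilon$. ∎

## B A hard chain with locally perfect teachers

The hard instance is a chain of links, each hiding a sign vector. At any point, labels affect at most one link, so a small set of teachers can serve the whole chain. Only rare labeled inputs reveal how to mix them.

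Let $\Gamma(t)=6t^5-15t^4+10t^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. It is $C^2$, with $0\le\Gamma'\le2$. Write $\|f\|_{C^2}$ for the largest of the suprema of $|f|$, $\|\nabla f\|$ and $\|\nabla^2f\|_{\rm op}$.

**Definition B.1 (Link).** A link consists of $C^2$ functions on a Euclidean space: a penalty $Q\ge0$ with $Q(0)=0$, label functions $y_{s,i}$, and teacher functions $f_{j,i}$. Here $s\in\{\pm1\}^m$, $1\le j\le K$, and $i$ ranges over a finite set $I$ of positive integers. Let $\phi_s$ be the average of $y_{s,i}$ over $i$. For constants $H\ge1$ and $Y'\ge Y\ge1$, we require:

- **(L1)** $|\phi_s|\le1$, and the gradients and Hessians of $\phi_s$ and $Q$ have norm at most $H$. Also $\|y_{s,i}\|_{C^2}\le Y$ and $\|f_{j,i}\|_{C^2}\le Y'$.
- **(L2)** If $\phi_s(u)\le\frac12$ and $a\in[1,17]$, then $\|a\nabla\phi_s(u)-\nabla Q(u)\|\ge1/H$.
- **(L3)** For every $u$ and uniform $s$, $\Pr(\phi_s(u)>\frac18)\le2e^{-m/128}$.
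- **(L4)** For every $s,u$ there is a probability vector $(\lambda_1,\dots,\lambda_K)$ such that, for all $i$, the functions $y_{s,i}$ and $\sum_j\lambda_jf_{j,i}$ have the same value and gradient at $u$.

Put $h=\lceil m/256\rceil$ if, for each $i$, only two distinct functions $y_{s,i}$ occur. Otherwise put $h=1$.

### B.1 Construction

Take secrets $s_1,\dots,s_D$ and write $u=(u_1,\dots,u_D)$. Let $p_0=1$, $p_k=\phi_{s_k}(u_k)$, $\Psi(p)=\Gamma(4p-1)$ and $\psi(p)=\Gamma(8p-1)$. Define

$$F(u)=\sum_{k=1}^D\big[Q(u_k)-\Psi(p_{k-1})(1+p_k)\big],$$

$$\Sigma_k=\sum_{l\ge k}\psi(p_l),\qquad E_k=\Psi(p_{k-1})\big(1-\Gamma(\Sigma_k)\big).$$

A label is a $D$-tuple $y=(y_k)$ of functions from a fixed finite-dimensional space. With probability $1-\pi$, the input is $x=0$, and the true and predicted labels are all zero. Otherwise $x$ is uniform on $I$, the true label is $(y_{s_k,x})_k$, and teacher $j$ predicts $(f_{j,x},\dots,f_{j,x})$. All confidences equal one. The label space is the convex hull of these labels. The unscaled loss is

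$$\bar\ell(u;y)=F(u)+\sum_{k=1}^DE_k(u)\big(p_k-y_k(u_k)/\pi\big),$$

so $\mathbb E\bar\ell=F$.

**Lemma B.2.** *With $\|y\|=\max_k\|y_k\|_{C^2}$, the following hold.*

1. *$F(0)-\inf F\le2D$ and $\|\nabla^2F\|\le CH^2$.*
2. *$\|\nabla\bar\ell\|\le CH^3(\sqrt D+\|y\|/\pi)$ and $\|\nabla^2\bar\ell\|\le CH^3(1+\|y\|/\pi)$. The labeled gradient has variance at most $CH^4Y^2/\pi$.*
3. *At every $u$, one mixture of teachers reproduces the true gradient on all inputs.*
4. *If $p_D\le\frac12$, then $\|\nabla F(u)\|\ge1/H$.*

*Proof.* We have $F(0)\le0$ and $F\ge-2D$. The gradient of $F$ has blocks of norm $O(H)$. Its Hessian is block tridiagonal, with blocks of norm $O(H^2)$. This proves part 1.

Outside $O_k=\{p_{k-1}>\frac14,\ \Sigma_k<1\}$, the function $E_k$ and its first two derivatives vanish. These sets are disjoint, because $p_{k'-1}>\frac14$ forces $\Sigma_k\ge1$ for all $k<k'$.

Since $\psi\ge0$ has bounded second derivative, $(\psi')^2\le C\psi$. Hence $\|\nabla\Sigma_k\|^2\le CH^2\Sigma_k\le CH^2$ on $O_k$. The Hessian of $\Sigma_k$ is block diagonal with norm $O(H^2)$. Therefore $\|E_k\|_{C^2}\le CH^2$, and the product rule gives the derivative bounds in part 2. The label-dependent part of the true gradient is zero with probability $1-\pi$ and otherwise has norm at most $CH^2Y/\pi$. This gives the variance bound.

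At any $u$, the gradient depends on the label only through the value and gradient of at most one $y_k$ at $u_k$. This dependence is affine, so (L4) gives part 3.

For part 4, take the least $k$ with $p_k\le\frac12$. Then $\Psi(p_{k-1})=1$, and $\nabla_{u_k}F=\nabla Q-a\nabla\phi_{s_k}$. Here $a=1+\Psi'(p_k)(1+p_{k+1})\in[1,17]$ if $k<D$, and $a=1$ if $k=D$. Apply (L2). ∎

### B.2 The cost of crossing the chain

**Lemma B.3.** *Suppose $12D^2m\le\pi e^{m/256}$ and $T\le Dh/(4\pi)$. For independent uniform secrets and any $N$, the output of every $T$-round algorithm satisfies $\mathbb E\|\nabla F\|\ge1/(2H)$.*

*Proof.* Let $\bar\ell^{(k)}$ be $\bar\ell$ with $p_l$ replaced by $0$ for all $l\ge k$. It depends only on $s_1,\dots,s_{k-1}$ and $y_1,\dots,y_k$. Call $u$ *$k$-safe* if $p_l\le\frac18$ for all $l\ge k$.

At a $k$-safe point, $\bar\ell$ and $\bar\ell^{(k)}$ have the same value and gradient for every label. Indeed, $\Psi(p_l)$ and $\psi(p_l)$ vanish to first order for $l\ge k$. Thus $E_k$ agrees with $\Psi(p_{k-1})$ to first order, and the two remaining occurrences of $p_k$ cancel.

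Simulate the algorithm in stages $k=1,\dots,D$, answering with $\bar\ell^{(k)}$ during stage $k$. A stage ends after the round containing its $h$-th labeled input with $x\ne0$. Treat the output as a query in round $T+1$. By Markov's inequality, it is produced before stage $D$ ends with probability at least $3/4$.

Condition on all inputs and on the algorithm's random seed. This fixes the stages and leaves the secrets independent and uniform. Teacher predictions do not depend on the secrets. Given $s_1,\dots,s_{k-1}$, a query in stage $k$ therefore depends on the other secrets only through at most $h-1$ functions $y_{s_k,x}$. It lies in a set of at most $2^{h-1}\le e^{m/256}$ points determined by $s_1,\dots,s_{k-1}$.

By (L3) and a union bound, some simulated query is unsafe for its stage with probability at most

$$(2T+1)\,D\,e^{m/256}\cdot2e^{-m/128}\le\frac{3D^2m}\pi e^{-m/256}\le\frac14.$$

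So with probability at least $1/2$, the simulation produces an output and all its queries are safe. By induction over rounds, it then coincides with the real run. Its output has $p_D\le\frac18$, and Lemma B.2(4) applies. ∎

### B.3 Scaling

Let $\bar H=C_0H^4$ and $m_0=\lceil C_1\log(G/\epsilon)\rceil$, for sufficiently large universal $C_0,C_1$.

**Proposition B.4.** *In the setting of Theorem 6.1, take a link with $m\ge m_0$ and $H=\tilde O(1)$. Suppose $2\bar H\epsilon Y'/G\le\pi\le1$. Under Assumptions 3.3 and 3.4 respectively, there are families of instances requiring*

$$T\ge\frac c{H^9}\cdot\frac{M\beta}{\epsilon^2}\cdot\frac h\pi\qquad\text{and}\qquad T\ge\frac c{H^9}\cdot\frac{ML}{\epsilon^2}\cdot\frac h{Y\pi^{1/q}}.\tag{4}$$

*They satisfy $V_{\rm mix}\le G^2/N$, and their labeled gradient has variance at most $\bar H^2\epsilon^2Y^2/\pi$.*

*Proof.* Set $r=\bar H^2\epsilon/\beta$ in the first case and $r=\bar H^2\epsilon Y\pi^{1/q-1}/L$ in the second. Let

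$$\ell(w;x,y)=3H\epsilon r\,\bar\ell(w/r;y),\qquad D=\lfloor M/(6H\epsilon r)\rfloor.$$

Since $r\le\bar H^2\max\{\epsilon/\beta,G/L\}$, we have $D\ge1$ for small $\epsilon$.

By Lemma B.2, the gap is at most $M$, and the objective is $(\bar H\epsilon/r)$-smooth. Assumption 3.4 holds with constant $\bar H\epsilon Y\pi^{1/q-1}/r$, because the true label is nonzero with probability at most $\pi$. Each choice of $r$ therefore gives the required smoothness.

Next, $\bar H^2\epsilon^2D\le M\max\{\beta,L\}/6\le G^2/4$. Hence

$$\|\nabla\ell\|\le\bar H\epsilon(\sqrt D+Y'/\pi)\le G.$$

The labeled variance bound follows from Lemma B.2(2). For the mixture in Lemma B.2(3), only the unlabeled average remains in $g^\lambda$, so its variance is at most $G^2/N$.

Finally, $D\le(G/\epsilon)^2$ and $1/\pi\le G/\epsilon$. Thus $m\ge m_0$ implies the first hypothesis of Lemma B.3. If $T\le Dh/(4\pi)$, some choice of secrets gives $\mathbb E\|\nabla\mathcal L(\hat w)\|\ge3\epsilon/2$. Substituting $D$ gives (4). ∎

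## C Two links and the proof of Theorem 6.1

### C.1 The clock link

**Lemma C.1.** *For every $m$ there is a link with $K=4$, $|I|=1$, and $H,Y,Y'$ bounded by a fixed polynomial in $m$.*

A clock coordinate $t$ presents the hidden signs one at a time. It runs forward while the signs chosen so far are correct, and backward otherwise. Only three numbers are unknown at any point, so four teachers suffice.

*Proof.* Let $\Xi(t)=\int_0^t\Gamma$ and $\omega(t)=\Gamma(t)\Gamma(5-t)$. Then $t-\frac12\le\Xi(t)\le t_+$ and $\min\{1,\Xi\}\le\Gamma$. The function $\omega$ equals $1$ on $[1,4]$, vanishes outside $(0,5)$, and has $|\omega'|\le2$.

Write $u=(t,z_0,\dots,z_{m-1})$ and $s=(s_0,\dots,s_{m-1})$. Put $\bar m=5m$, $t_j=t-5j$, $\delta=1/(4\bar m+4)$, and

$$d_j=t_j-2-\Xi(|z_j|-1),\qquad\Pi_j=\prod_{i\le j}\Gamma(s_iz_i),\qquad\Pi_{-1}=1.$$

Define

$$W=\sum_j\big[\Xi(d_j)+\Xi(|z_j|-\bar m)\big]+\Xi(-t)+\Xi(t-\bar m),$$

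$$\Phi_s=t-2\sum_j(\Pi_{j-1}-\Pi_j)\,\Xi(t_j-1)+\delta\sum_j\omega(t_j)s_jz_j.$$

Set $\chi=(1-\Gamma(4W-1))/(\bar m+2)$ and $y_{s,1}=\phi_s=\chi\Phi_s$. Let $Q=C_mW$, with $C_m$ chosen below. Note that $W(0)=0$.

**Basic properties and (L1).** On $\{W\ge\frac12\}$, both $\chi$ and its gradient vanish. On $\{W<\frac12\}$, each summand of $W$ has argument below $1$. There,

$$-1<t<\bar m+1,\qquad|z_j|<\bar m+1,\qquad t_j\ge4\ \Rightarrow\ |z_j|>2.\tag{5}$$

At most one $\omega(t_j)$ is nonzero. So on this set, the last term of $\Phi_s$ has magnitude at most $\frac14$, and its $t$-derivative has magnitude at most $\frac12$. The coefficients $\Pi_{j-1}-\Pi_j$ are nonnegative and sum to at most $1$. It follows that $|\Phi_s|\le|t|+\frac14\le\bar m+2$, so $|\phi_s|\le1$.

The first two derivatives of $W$ are polynomially bounded in $m$ everywhere. Those of $\Phi_s$ are polynomially bounded under (5). This gives (L1) for any polynomial $C_m$.

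On $\{W<\frac12\}$ we also have

$$s_j\partial_{z_j}\Phi_s=\omega(t_j)\big[\delta+2\Pi_{j-1}\Gamma'(s_jz_j)\Xi(t_j-1)\big],\tag{6}$$

with the bracket in $[\delta,13]$. To check this, consider three ranges. If $t_j\le1$, then $\Xi(t_i-1)=0$ for all $i\ge j$. If $t_j\ge4$, then $\Gamma'(s_jz_j)=0$ by (5). Otherwise $\omega(t_j)=1$ and $\Xi(t_i-1)=0$ for all $i>j$.

**Proof of (L4).** Let $Z=\sum_j\omega(t_j)z_j$, and fix $s$ and a point with $W<\frac12$. By (6), some $\theta_3$ with $|\theta_3|\le13$ satisfies $\nabla_z\Phi_s=\theta_3\nabla_zZ$ there. Choose $\theta_2$ and then $\theta_1$ so that $\theta_1+\theta_2t+\theta_3Z$ also matches the $t$-derivative and the value of $\Phi_s$.

All resulting vectors $\theta$ are polynomially bounded. They therefore lie in one tetrahedron with polynomially bounded vertices $\theta^1,\dots,\theta^4$. Take

$$f_{j,1}=\chi\,\langle\theta^j,(1,t,Z)\rangle,\qquad j=1,\dots,4.$$

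The barycentric coordinates of $\theta$ are the required weights. Where $W\ge\frac12$, any weights work.

**Proof of (L3).** Suppose $\phi_s(u)>\frac18$. Then $W<\frac12$ and $\Phi_s>(5m+2)/8$. If $s_jz_j\le0$, then $\Pi_j=0$, so

$$\Phi_s\le t-\Xi(t_j-1)+\tfrac14\le5j+\tfrac74.$$

Consequently $s_jz_j>0$ for all $j\le m/8-0.3$. For fixed $u$, this has probability at most $2^{1-m/8}\le2e^{-m/128}$.

**Proof of (L2) where $W\ge\frac14$.** Since every $d_j$ is negative when $t<0$,

$$|\partial_tW|=\sum_j\Gamma(d_j)+\Gamma(-t)+\Gamma(t-\bar m),\qquad|\partial_{z_j}W|\ge\Gamma(|z_j|-\bar m)-\Gamma(d_j).$$

Using $\min\{1,\Xi\}\le\Gamma$, we obtain

$$\min\{1,W\}\le2|\partial_tW|+\sum_j|\partial_{z_j}W|\le2\sqrt{m+1}\,\|\nabla W\|.$$

A polynomial $C_m$ therefore ensures $\|\nabla Q\|\ge1+17\sup_{s,u}\|\nabla\phi_s(u)\|$ on this region.

**Proof of (L2) where $W<\frac14$.** Here $\phi_s=\Phi_s/(\bar m+2)$. Assume $\phi_s\le\frac12$. It suffices to find a direction $v$ with

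$$\|v\|\le\sqrt{m+1},\qquad\partial_v\Phi_s\ge\delta,\qquad\partial_vW\le0.$$

Let $e_t$ and $e_j$ be the coordinate vectors of $t$ and $z_j$.

*Case 1: some $j$ has $t_j\ge2$ and $s_jz_j\le0$.* Then $\Pi_j=0$, and $\Gamma(t_i-1)=1$ for all $i\le j$. Hence $\partial_t\Phi_s\le1-2+\frac12=-\frac12$. Since $t>0$, we have $\partial_tW\ge0$. Take $v=-e_t$.

*Case 2: Case 1 fails, and some $j$ has $t_j\ge1$ and $s_jz_j<2$.* If $t_j\ge4$, then (5) would put us in Case 1. So $\omega(t_j)=1$, and $v=s_je_j$ has $\partial_v\Phi_s\ge\delta$ by (6). The term $\Xi(d_j)$ does not increase along $v$: either $t_j<2$ and it is locally zero, or $s_jz_j>0$ and $|z_j|$ grows. The term $\Xi(|z_j|-\bar m)$ does not increase because $s_jz_j<2$.

*Case 3: $s_jz_j\ge2$ whenever $t_j\ge1$.* The first sum in $\Phi_s$ and its $t$-derivative vanish. Thus $\partial_t\Phi_s\ge\frac12$, and $t\le\Phi_s+\frac14\le\bar m/2+\frac54<\bar m$. Take

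$$v=e_t+\sum_{j\in\mathcal J}s_je_j,\qquad\mathcal J=\{j:t_j\ge1,\ |z_j|\le\bar m\}.$$

By (6), $\partial_v\Phi_s\ge\frac12$. For $j\in\mathcal J$, we have $\partial_vd_j=1-\Gamma(|z_j|-1)=0$. For $j\notin\mathcal J$, we have $d_j<0$, because either $t_j<1$ or $\Xi(|z_j|-1)>\bar m-\frac32$. The remaining terms of $W$ have nonpositive derivative along $v$.

In each case, $\|a\nabla\phi_s-\nabla Q\|\ge\delta/((\bar m+2)\sqrt{m+1})$. This proves (L2) with polynomial $H$. ∎

### C.2 The radial link

**Lemma C.2.** *There are links with $H=O(1)$, $Y=C\sqrt m$ and $h=\lceil m/256\rceil$, with either of the following teacher sets:*

1. *$2^m$ teachers and $Y'=Y$, where a single teacher satisfies (L4) for each $s$;*
2. *$2m$ teachers and $Y'=Cm$, provided $m$ is a power of two.*

*Proof.* On $\mathbb R^m$, let $\gamma=(1+\|u\|^2)^{-1/2}$, $\hat u=\gamma u$ and $\hat s=s/\sqrt m$. Take $I=\{1,\dots,m\}$ and

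$$y_{s,i}=\sqrt m\,s_i\hat u_i,\qquad\phi_s=\langle\hat s,\hat u\rangle,\qquad Q=\tfrac12\big(\sqrt{1+\|u\|^2}-1\big).$$

For every unit vector $e$, the function $\langle e,\hat u\rangle$ has $C^2$ norm $O(1)$. Together with $\nabla Q=\hat u/2$, this gives (L1). Hoeffding's inequality gives (L3).

For (L2), let $p=\phi_s(u)\le\frac12$. We have $\nabla\phi_s=\gamma(\hat s-p\hat u)$ and $p^2\le\|\hat u\|^2=1-\gamma^2$. For $a\ge1$,

$$\langle a\nabla\phi_s-\nabla Q,\hat s-\hat u\rangle=a\gamma(1-p^2-p\gamma^2)+\frac{1-\gamma^2-p}2\ge\frac{\gamma^3-\gamma^2}2+\frac14>\frac16.$$

Since $\|\hat s-\hat u\|\le2$, the norm in (L2) exceeds $1/12$.

For the first teacher set, take $f_{s',i}=y_{s',i}$ for all $s'\in\{\pm1\}^m$.

For the second, let $\mathsf h_1,\dots,\mathsf h_m$ be the rows of a Hadamard matrix, and take $f_{\pm j,i}=\pm m\,\mathsf h_{j,i}\hat u_i$. The expansion $s=\sum_j\alpha_j\mathsf h_j$ has $\|\alpha\|_2=1$, so $\|\alpha\|_1\le\sqrt m$. Thus $s$ lies in the convex hull of the vectors $\pm\sqrt m\,\mathsf h_j$, which gives (L4). ∎

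### C.3 Proof of Theorem 6.1

**Upper bounds.** Part (a) follows from Theorem 4.3. Parts (b) and (c) follow from Theorem 5.3 at accuracy $\epsilon/38$, with the choices of $\mathcal M$ given in Section 5. The additive term $B_\star$ is absorbed once $\epsilon G\le ML$.

**Tracking terms.** Apply Proposition B.4 with $\pi=2\bar H\epsilon Y'/G$, duplicating teachers if fewer than $K$ are used. For small $\epsilon$, the assumed ranges of $K$ ensure $\pi\le1$. The factors in (4) are as follows.

| Link | $m$ | $h/\pi$ | $h/(Y\pi^{1/q})$ |
|---|---|---|---|
| Clock | $m_0$ | $\tilde\Theta(G/\epsilon)$ | $\tilde\Theta\big((G/\epsilon)^{1/q}\big)$ |
| Radial, set 1 | $\lfloor\log_2K\rfloor$ | $\Theta(G\sqrt m/\epsilon)$ | $\Theta\big(\sqrt m\,(G/(\epsilon\sqrt m))^{1/q}\big)$ |
| Radial, set 2 | power of two in $(K/4,K/2]$ | $\Theta(G/\epsilon)$ | $\Theta\big(\sqrt m\,(G/(\epsilon m))^{1/q}\big)$ |

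If $\log_2K\ge m_0$, the second row gives the tracking terms in (a) and (c) up to constants. In that row the perfect mixture is a vertex, so $V_{\rm sel}\le G^2/N\le V$. If $\log_2K<m_0$, the first row gives the term in (a) up to logarithms. For (b), use the third row when $K\ge4m_0$ and the first row otherwise.

In the first row, the labeled variance is at most $\pi G^2/4=\tilde O(G\epsilon)$, as claimed in Section 6.

**Variance terms.** Use the radial link with $\pi=1$, $Y'=Y$ and $m=\lfloor cV/\epsilon^2\rfloor$, and let every teacher predict zero. Property (L4) was used only to bound $V_{\rm mix}$ and is not needed here. Instead, for small $c$, the supervised vertex has variance at most $\bar H^2\epsilon^2Y^2\le V$, and $2\bar H\epsilon Y'\le G$.

If $m\ge m_0$, (4) gives $\Omega(M\beta V/\epsilon^4)$ and $\Omega(ML\sqrt V/\epsilon^3)$. Otherwise $V/\epsilon^2=O(\log(G/\epsilon))$. The variance terms are then dominated by the tracking terms, up to a constant in (a) and up to logarithms in (b) and (c).

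The larger of the two lower bounds is at least half their sum, which completes the proof. ∎
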